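\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\U{{\bf U}}
\def\G{{\mathcal G}}
\def\eps{\varepsilon}

\begin{document}

\title{Extinction Time of Supercritical Interacting Stochastic Chains for Every Leakage: from Power Laws to an Exactly Solvable Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system of $N$ leaky interacting chains of Brochini and Abadi, started from the profile left when all components fire in turn. The ratio $\gamma=w/(1-\mu)$ between gain and leakage is fixed and larger than one, while $\mu$ may depend on $N$ in any way. We prove that the extinction time, divided by its mean, converges to an exponential law uniformly in $\mu$. As $\mu$ approaches one, polynomial scales give way to stretched exponential ones and then, for $1-\mu$ of order $1/N$, to exponential ones. The mean number of firings peaks in this last range and afterwards falls by an exponential factor. When $N^2(1-\mu)\to0$ we obtain the mean extinction time with an explicit exponential rate and prefactor. Behind this formula is an exact reduction of the continuous-time mean-field Galves--L\"ocherbach network with linear firing rate: whatever the leak kernel, its number of firings is a hitting time of one and the same one-dimensional chain. For this network, Markovian or not, we deduce an Eyring--Kramers law at every supercritical coupling, provided the kernel has a finite second moment and the initial stimuli $v_i$ satisfy $\sum_i\min\{v_i,1\}\to\infty$.
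\end{abstract}

\section{Introduction}

In a metastable system the extinction time is very long and, once divided by its mean, almost exponential \cite{CGOV}. For the homogeneously mixing SIS epidemic even the prefactor of the mean is known, see \cite{BBN} and the references there. Much less is known for the stochastic neuronal networks of Galves and L\"ocherbach \cite{GL}, where a component loses its whole potential when it fires. This reset destroys the natural monotonicity, and the dynamics is not reversible.

For the continuous-time mean-field network with linear firing rate, Robert and Touboul \cite{RT} found the critical coupling of the infinite system and suggested a quasi-stationary phase above it. L\"ocherbach and Monmarch\'e \cite{LM} proved, for bounded rates and strong coupling, an exponential lower bound on the extinction time. For saturated linear rates and still stronger coupling they proved an exponential limit law for certain exit times. Exponential limit laws are also known for models in which leakage acts by random jumps \cite{AP,Laxa}. These works leave open the exponential rate of the extinction time in a network with reset and continuous leakage.

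Brochini and Abadi \cite{BA} found a different picture in discrete time. In their model at most one of $N$ components fires per step. Every potential is multiplied by $\mu<1$ at each step, and a firing adds $w$ to the other components. When $\gamma=w/(1-\mu)>1$ they predicted, by heuristics and simulations, an extinction time of order $N^m$, where $m$ is the number of silent steps that bring the potential $\gamma$ below one. At fixed $\gamma$ the exponent $m$ diverges as $\mu\to1$. One would like to know where this staircase of scales leads, how it connects with the exponential times of the continuous models, and whether metastability holds all along the way.

We answer these questions for every fixed $\gamma>1$, starting from the profile left when all components fire in turn. Our main result, Theorem \ref{main}, gives the exponential limit law uniformly over $0<\mu<1$ and shows that the mean has three regimes, governed by $a=N(1-\mu)$. For large $a$ the mean equals $a^m/(1-\gamma\mu^m+1/a)$ up to a factor $e^{O(m)}$. This covers the power laws and a continuum of stretched exponentials. For $a$ of order one it lies between $e^{cN}$ and $e^{CN}$; here we do not identify the constant in the exponent. For small $a$ the mean number of firings is $H_N\exp\{\Theta(Na)+o(1)\}$, where
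\begin{equation}\label{H}
H_N=\sum_{k=1}^N\binom Nk h_k,\qquad h_k=\prod_{j=1}^{k-1}\big(e^{\gamma j/N}-1\big).
\end{equation}
If $\rho\in(0,1)$ solves $1-\rho=e^{-\gamma\rho}$, then
\begin{equation}\label{Hasym}
H_N\sim\sqrt{\frac{2\pi N(1-\rho)}{\gamma\rho\,(1-\gamma(1-\rho))}}\;e^{NI},
\qquad I=\int_0^\rho\log\frac{(1-s)(e^{\gamma s}-1)}{s}\,ds>0 .
\end{equation}
In particular the staircase does not climb forever. The mean number of firings is largest for a leakage $1-\mu$ of order $1/N$, and a much weaker leakage makes it exponentially smaller.

The sum $H_N$ comes from an exact structure of the continuous-time network with linear firing rate, which is our second result (Theorem \ref{cont}). For every $N$ and every leak kernel, the number of firings is the hitting time of $N$ by the chain $M\mapsto1+\mathrm{Bin}(M,e^{-\gamma/N})$, and its mean has a closed form. For $\gamma>1$, kernels with a second moment and a diverging initial stimulus, the last firing time is asymptotically exponential with mean $H_N/(Nr)$, where $r$ is the stationary firing rate. This is an Eyring--Kramers formula in the whole supercritical phase. It includes the linear model of \cite{RT} with constant weights, as well as non-Markovian networks with memory of variable length.

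Some of our tools are classical. The route to the exponential law through loss of memory is that of \cite{CGOV}, used with couplings as in \cite{LM}; our coupling is the usual one for chains with summable memory \cite{BFG}. Lemma \ref{order} extends a lemma of \cite{BA}. The thresholds of Section \ref{SecCont} adapt Sellke's construction for epidemics \cite{Sellke}, and the insensitivity to the kernel has an analogue for mean values in SIS epidemics \cite{BBN}. The main new ingredients are the indexing of the thresholds by the order of the firings and the almost martingales of Section \ref{weak}.

Section \ref{SecPot} contains estimates valid for all parameters, Section \ref{regimes} treats the three regimes, and Sections \ref{SecTau} and \ref{SecCont} contain the two theorems.

\section{The Model}

Fix $\gamma>1$. For $N\ge2$ and $0<\mu<1$ put
\[
\eps=1-\mu,\qquad w=\gamma\eps,\qquad a=N\eps,\qquad\phi(x)=\min\{x,1\}.
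\]
The chain $\U_n=(U_n(1),\dots,U_n(N))$ takes values in $[0,\gamma]^N$. At step $n$ we draw independently a uniform index $J_n$ and a uniform $\xi_n\in[0,1]$. If $\xi_n<\phi(U_{n-1}(J_n))$, component $J_n$ fires: we set $Y_n=1$, $U_n(J_n)=0$ and $U_n(i)=\mu U_{n-1}(i)+w$ for $i\ne J_n$. Otherwise the step is silent: $Y_n=0$ and $\U_n=\mu\U_{n-1}$. The firing probability at a state $u$ is thus $p(u)=N^{-1}\sum_i\phi(u(i))$. Let
\[
S_n=Y_1+\dots+Y_n,\qquad S=S_\infty,\qquad\tau=\sup\{n:Y_n=1\},
\]
with $\tau=0$ if there is no firing.

Call a state \emph{fresh} if at least $N-1$ of its coordinates are $\ge w$. Every firing produces a fresh state. The symbols $\P,\E$ without subscript refer to the fresh initial state
\[
u^*(i)=\gamma(1-\mu^{i-1}),\qquad i=1,\dots,N,
\]
which results when components $N,\dots,1$ fire at consecutive steps. It is the lowest point of the metastable set ${\bf B}$ of \cite{BA}. We also define
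\[
m=\min\{k\ge1:\gamma\mu^k<1\},\qquad Q=\frac{a^m}{1-\gamma\mu^m+1/a}.
\]

Throughout, $N$ is large. The constants $c,C>0$ may change from line to line and depend only on $\gamma$ unless we say otherwise. We often use
\begin{equation}\label{elem}
c/\eps\le m\le C/\eps,\qquad\prod_{j\ge1}(1-\mu^j)\ge e^{-2/\eps}.
\end{equation}
The last bound follows from $-\int_0^\infty\log(1-e^{-\eps t})\,dt=\pi^2/(6\eps)$.

\section{Potential evolution}\label{SecPot}

We first show that a silence which ends is short.

\begin{lemma}\label{wait}
Let $T\le\infty$ be the first firing time. For every state $u$ we have $\E_u(T;T<\infty)\le2\gamma/\eps$. Consequently, for every stopping time $\omega\le\infty$,
\[
\E_u\min\{\omega,\tau\}\le\frac{2\gamma}\eps\,(1+\E_uS_\omega).
\]
\end{lemma}

\begin{proof}
Let $y=\sum_iu(i)/a$. Since $x/\gamma\le\phi(x)\le x$ on $[0,\gamma]$,
\[
\P_u(k<T<\infty)\le e^{-y(1-\mu^k)/\gamma}\,y\mu^k .
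\]
If $\mu^k\le1/2$ this is at most $\gamma\mu^k$. So the probability is at most $2\gamma\mu^k$ for all $k\ge0$, and we sum over $k$. For the second claim apply the first one at time $0$ and at each firing time before $\omega$.
\end{proof}

Let $V_n(1)\le\dots\le V_n(N)$ be the ordered potentials. We compare them with a potential that is never reset, namely $X_{n+1}=\mu X_n+wY_{n+1}$.

\begin{lemma}\label{order}
Let $0<\lambda<1$. If the inequalities
\begin{equation}\label{profile}
\big(1-(1-\lambda)^{j-1}\big)X_n\le V_n(j)\le X_n,\qquad j=1,\dots,N,
\end{equation}
hold at time $0$, they hold as long as $X$ has not exceeded $w/\lambda$.
\end{lemma}

\begin{proof}
The upper bound is clear, and silent steps multiply everything by $\mu$. At a firing, $V_{n+1}(j+1)\ge\mu V_n(j)+w$, so
\[
X_{n+1}-V_{n+1}(j+1)\le(1-\lambda)^{j-1}(X_{n+1}-w)\le(1-\lambda)^jX_{n+1}.\qedhere
\]
\end{proof}

The next lemma bounds the number of firings. In particular $\tau$ has a finite mean and $\U_n\to0$ almost surely.

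\begin{lemma}\label{upper}
For every state $u$ we have $\E_uS\le e^{C_0N}$, with $C_0=C_0(\gamma)$. If $a\ge1/(2\gamma)$, then $\E_uS\le e^{Cm}Q$.
\end{lemma}

\begin{proof}
Let $\ell=\min\{N,\lceil1/(2w)\rceil\}$. If the first $k$ firings come from distinct components, these hold the $k$ smallest potentials. The next firing, if any, then comes from a new component with probability at least $1-k/N$. So with probability at least $\ell!/\ell^\ell\ge e^{-\ell}$, either $S<\ell$ or the first $\ell$ firings come from distinct components. In the second case $\ell$ potentials are at most $w(\ell-1)\le1/2$ after the $\ell$-th firing. We bound from below the probability that no firing follows.

If $a\le1/(2\gamma)$, then $\ell=N$ and all potentials are at most $\gamma a$. The probability is at least $\prod_{k\ge0}(1-\gamma a\mu^k)\ge\pi:=e^{-2\gamma N}$.

If $a\ge1/(2\gamma)$, then $\ell/(2N)\ge1/(4\gamma a)$, and by \eqref{elem} the probability is at least
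\[
\prod_{k\ge0}\max\Big\{\frac1{4\gamma a},\,1-\gamma\mu^k\Big\}
\ge\frac{1-\gamma\mu^m+1/a}{8\gamma\,(4\gamma a)^m}\prod_{j\ge1}(1-\mu^j)\ge\pi:=\frac{e^{-Cm}}Q .
\]

In both cases $\P_u(S\le\ell)\ge e^{-\ell}\pi$ for all $u$, and iteration gives $\E_uS\le\ell e^\ell/\pi$. In the second case $\ell\le Cm$, and $e^{Cm}Q\le e^{Cm}a^{m+1}\le e^{C_0N}$ because $m\le CN/a$.
\end{proof}

When the leakage is weak, it is the reset that keeps the activity bounded. Put $L=\lceil1/\eps\rceil$.

\begin{lemma}\label{burst}
For every state $u$ and every integer $K\ge4$,
\[
\P_u(S_L\ge KN)\le e^{(16\gamma-K/2)N}.
\]
In particular $(\E_uS_n^2)^{1/2}\le CN(1+\eps n)$ for all $n$.
\end{lemma}

\begin{proof}
Call a firing high if the firing potential is at least $4\gamma a$, and low otherwise. During the first $KN$ firings a component receives at most $K\gamma a$, so it has at most $1+K/4\le K/2$ high firings. Hence at least $KN/2$ of these firings are low. Each step is a low firing with conditional probability at most $4\gamma a$. The number $B$ of low firings in $L$ steps therefore satisfies $\E_ue^B\le e^{4(e-1)\gamma aL}\le e^{16\gamma N}$, and Markov's inequality applies. The second claim follows by cutting $[1,n]$ into blocks of length $L$.
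\end{proof}

Let $\zeta$ be the first $n$ such that $(n-L,n]$ contains more than $KN$ firings. If $\zeta<\infty$, some firing is followed by $KN$ others within $L$ steps. By the last two lemmas we can fix $K=K(\gamma)$ so that, for all $u$ and $\mu$,
\begin{equation}\label{zeta}
\P_u(\zeta<\infty)\le e^{-(C_0+1)N},\qquad\E_u(S-S_\zeta)\le e^{-N}.
\end{equation}
Since $\mu^L\le1/e$, we also have
\begin{equation}\label{input}
w\sum_{k=1}^n\mu^{n-k}Y_k\le2\gamma Ka\qquad\text{for }n\le\zeta .
\end{equation}
We put $K_1=\gamma(2K+1)$.

\section{The three regimes}\label{regimes}

\subsection{Strong leakage}

For large $a$, the silent steps caused by recently reset components are rare. They have to accumulate before silence can sustain itself.

\begin{lemma}\label{strong}
If $a\ge1$, then $\E S\ge e^{-Cm}Q$. If $a\ge2\gamma$, then for all $n\ge1$
\[
\P(\tau<n)\le\gamma/a+ne^{Cm}/Q .
\]
\end{lemma}

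\begin{proof}
Suppose first that $q:=\gamma/a\le1/2$. Lemma \ref{order} with $X_0=\gamma$ and $\lambda=\eps$ applies at all times and gives
\[
1-p(\U_n)\le q+(1-X_n)^+ .
\]
Realize the chain so that step $n+1$ is silent exactly when $\xi'_{n+1}\le1-p(\U_n)$, with $\xi'_n$ independent and uniform. Let $B_n={\bf1}\{\xi'_n\le q\}$, and let $\sigma$ be the first silent step with $B_n=0$. Then
\[
\P(\sigma=n+1)\le\E\big((1-X_n)^+;\sigma>n\big).
\]
On $\{\sigma>n\}$ we have $\gamma-X_n\le w\sum_{t=0}^{n-1}\mu^tB_{n-t}$. Put $\pi_t=\min\{1,\mu^{t-m+1}\}$ and $W=\sum_{t=0}^{n-1}\pi_tB_{n-t}$. From $\mu^t=\mu^{m-1}\pi_t+(\mu^t-\mu^{m-1})^+$ we obtain
\[
(1-X_n)^+\le\psi(W),\qquad\psi(y)=\Big(1-\gamma\mu^{m-1}\big(1-\eps(y-m+1)\big)\Big)^+ .
\]
The function $\psi$ is convex, vanishes for $y\le m-1$, equals $1-\gamma\mu^m$ at $m$, and has slope at most $\gamma$.

Replace each $\pi_t$ in $W$ by an independent Bernoulli variable of mean $\pi_t$. The result $W'$ is a sum of independent indicators with $\E W'\le q(m-1+1/\eps)\le Cm/a$. By the conditional Jensen inequality and the bound $\E\binom{W'}j\le(\E W')^j/j!$,
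\[
\E\psi(W)\le\E\psi(W')\le(1-\gamma\mu^m)\,\E\binom{W'}m+\gamma\,\E\binom{W'}{m+1}\le\frac{e^{Cm}}Q .
\]
Thus $\P(\sigma\le n)\le ne^{Cm}/Q$. Before $\sigma$ every step with $B_k=0$ is a firing. This proves the second claim and shows that $\E S\ge n/2-n\P(\sigma\le n)$.

Taking $n=\lfloor e^{-Cm}Q/4\rfloor$ proves the first claim, unless this $n$ is $0$ or $1\le a<2\gamma$. In those cases $Q\le e^{C'm}$, and $\E S\ge p(u^*)\ge\eps/2$ is enough.
\end{proof}

\subsection{Leakage of order at most $1/N$}

In this subsection $a\le a_1$ for a fixed $a_1\ge1$, on which constants may depend. We allow $a$ to tend to zero arbitrarily fast. The natural variables are $v_n=\U_n/a$, and a firing adds $\gamma/N$ to them. Put $n_0=\lceil N^2/\eps\rceil$ and $n_1=Nn_0$.

\begin{lemma}\label{survive}
There is $c_1>0$ with the following property. Let $\G$ be the event that $\tau>2n_1$ and that
\[
p(\U_n)\ge c_1a,\qquad\max_iv_n(i)\le K_1\qquad\text{for all }n_0\le n\le2n_1 .
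\]
Then, uniformly over $a\le a_1$ and fresh $u$,
\[
\P_u(\G\cup\{\tau\le n_0\})\to1,\qquad\P_u(\G)\ge c_1,\qquad\P(\tau\le e^{c_1N}/\eps)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $0<\eta\le1/a_1$ with $\gamma':=\gamma(1-3\eta)-\eta>1$, and $\theta>0$ with $\theta\le1-e^{-\theta\gamma'}$. Let
\[
Z_n=\sum_i\min\{v_n(i),\eta\},\qquad z=\eta^2N .
\]
Then $p(\U_n)\ge\eps Z_n$. The increments of $Z$ lie in $[-2,\gamma]$ and can be positive only at firings. If $Z_n\le z$, at most $2\eta N$ coordinates exceed $\eta/2$. At a firing each of the others, except the one that fires, contributes a full $\gamma/N$. Hence
\begin{equation}\label{Z}
Z_{n+1}\ge Z_n-p(\U_n)+\gamma'Y_{n+1}\qquad\text{if }Z_n\le z .
\end{equation}
By the choice of $\theta$, the process $e^{-\theta Z_n}$ is a supermartingale while $Z_n\le z$.

Let $\omega=\inf\{n:Z_n>z\}$. Since $Z_n\to0$, we get $\P_u(\omega=\infty)\le e^{-\theta Z_0}$. Here $Z_0\ge1$ for fresh $u$, and $Z_0\ge cN$ for $u^*$. Taking expectations in \eqref{Z} gives $(\gamma'-1)\E_uS_\omega\le z+\gamma$. So by Lemma \ref{wait}, $\min\{\omega,\tau\}\le n_0$ with probability $1-O(1/N)$.

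After $\omega$, each time $Z$ comes down to $[z-2,z]$, it goes below $z/2$ before returning above $z$ with probability at most $e^{-\theta(z/2-2)}$. Each return needs a firing. By Lemma \ref{burst}, the mean number of descents in the $n_2=\lceil e^{\theta z/4}/\eps\rceil$ steps after $\omega$ is at most $CNe^{\theta z/4}$. Moreover, given $\U_n$, the probability that no firing follows is at most $\exp(-\sum_k\eps\mu^kZ_n)=e^{-Z_n}$. So, outside an event of probability $o(1)$, $\omega<\infty$ implies that $p(\U_n)\ge\eta^2a/2$ on $[\omega,\omega+n_2]$ and that $\tau>\omega+n_2$.

It remains to bound the potentials. If $\mu^{n_0}u(i)>a$, component $i$ fails to fire by time $n_0$ with probability at most $(1-\phi(a)/N)^{n_0}\le e^{-cN^2}$. So with probability $1-o(1)$, what is left of each initial potential at time $n_0$ is at most $a$. Now \eqref{zeta} and \eqref{input} finish the proof.
\end{proof}

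Suppose now that $a\to a_*\in[0,a_1]$. Let $\phi_*(x)=\min\{x,1/a_*\}$, with $1/0=\infty$. Let $r_*$ be the solution $s>0$ of
\begin{equation}\label{rate}
\int_0^\infty\exp\Big(-\int_0^z\min\Big\{\gamma(1-e^{-y/s}),\frac1{a_*s}\Big\}\,dy\Big)\,dz=1 .
\end{equation}
It exists and is unique, since the left side increases strictly and continuously from $1/\gamma$ to $\infty$. We write $r$ for its value at $a_*=0$. Note that $r_*=r$ whenever $a_*\le1/(\gamma r)$.

The limit of the system is the mean-field equation of \cite{RT,LM}. Convergence to its equilibrium was proved without leakage in \cite{FL} and for strong coupling in \cite{LM}. We need the following statement for every $\gamma>1$.

\begin{lemma}\label{liouville}
Let $(\nu_t)_{t\in\R}$ be a weakly continuous family of probabilities on $[0,K_1]$ such that $R(t):=\langle\nu_t,\phi_*\rangle\ge c_1$ and, for all $f\in C^2(\R)$,
\begin{equation}\label{pde}
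\frac d{dt}\langle\nu_t,f\rangle=\big\langle\nu_t,\,(\gamma R(t)-x)f'+\phi_*\cdot(f(0)-f)\big\rangle .
\end{equation}
Then $R\equiv r_*$, and $\nu_t\equiv\nu_*$ for a law $\nu_*$ that depends only on $\gamma$ and $a_*$.
\end{lemma}

\begin{proof}
Put
\[
x(s,t)=\gamma\int_s^te^{y-t}R(y)\,dy,\qquad\Pi(s,t)=\exp\Big(-\int_s^t\phi_*(x(s,y))\,dy\Big).
\]
Given $R$, equation \eqref{pde} is a linear transport equation with killing rate $\phi_*$ and source $R(t)\delta_0$. The mass present at time $s$ that survives until $t$ is at most $\Pi(s,t)$, which vanishes as $s\to-\infty$. Integration along characteristics therefore gives
\begin{equation}\label{rep}
\nu_t=\int_{-\infty}^tR(s)\Pi(s,t)\,\delta_{x(s,t)}\,ds .
\end{equation}
Integrating $\partial_s\Pi(s,t)$ over $s<t$, with $\phi_*'={\bf1}_{[0,1/a_*)}$, we also get
\begin{equation}\label{one}
1=\int_{-\infty}^tR(s)\Pi(s,t)\int_s^t\gamma e^{s-y}\phi_*'(x(s,y))\,dy\,ds .
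\end{equation}

Let $b=\inf R$ and $x_b(y)=\gamma b(1-e^{-y})$. Then $x(s,y)\ge x_b(y-s)$, and $\phi_*'$ is nonincreasing. Multiplying \eqref{one} by $b$ gives
\[
b\le\int_{-\infty}^tR(s)\Pi(s,t)\,\phi_*(x_b(t-s))\,ds\le\int_{-\infty}^tR(s)\Pi(s,t)\,\phi_*(x(s,t))\,ds=R(t).
\]
Suppose $R(t)=b$ for some $t$. Then $\phi_*(x_b(t-s))=\phi_*(x(s,t))$ for all $s<t$. If $\gamma K_1\delta<1/a_*$, this forces $R=b$ on $[t-\delta,t]$, and by iteration on $(-\infty,t]$. The condition that \eqref{rep} has mass one then reads \eqref{rate} with $s=b$. So $b=r_*$.

If the infimum is not attained, the Arzel\`a--Ascoli theorem gives a limit of time translates of $(\nu_t)$ which satisfies the same hypotheses and whose rate attains the minimum $b$. So again $b=r_*$. The same argument with reversed inequalities gives $\sup R=r_*$. Finally \eqref{rep} determines $\nu_t$.
\end{proof}

Let $\hat\nu_n$ be the empirical law of the coordinates of $v_n$, and let $\mathcal W$ be the Wasserstein distance of order one.

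\begin{lemma}\label{relax}
Suppose $a\to a_*\in[0,a_1]$.
\begin{itemize}
\item[(a)] $\E_u(\mathcal W(\hat\nu_n,\nu_*);\G)\to0$, uniformly over fresh $u$ and $2n_0\le n\le n_1$.
\item[(b)] $\E S\sim r_*a\,\E\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take any sequences of such $u$ and $n$. We may assume that $\P_u(\G)$ is bounded away from zero. Let $f\in C^2(\R)$. At a state with $\max_iv(i)\le K_1$, component $i$ fires with probability $\eps\min\{v(i),1/a\}$. Since $\eps=O(1/N)$, Taylor's formula shows that the mean increment of $\langle\hat\nu,f\rangle$ is $\eps$ times the right side of \eqref{pde}, evaluated at $\hat\nu$, plus $o(\eps)$. The variance of the increment is $O(\eps/N)$.

By Doob's inequality, applied to the increments made from such states, on $\G$ the process $t\mapsto\hat\nu_{n+\lfloor t/\eps\rfloor}$ satisfies the integrated form of \eqref{pde} on each bounded interval, with an error that vanishes in probability. Conditioned on $\G$, these processes are therefore tight, and every limit satisfies the hypotheses of Lemma \ref{liouville}. This proves (a).

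(b) We claim that, uniformly over fresh $u$,
\begin{equation}\label{block}
\E_u\big|S_{n_1}-r_*a\min\{\tau,n_1\}\big|=o(an_1).
\end{equation}
By Lemma \ref{burst}, $S_{n_1}/(an_1)$ is bounded in $L^2$ and $\E_uS_{2n_0}=o(an_1)$. So by Lemma \ref{survive} only the event $\G$ matters. The martingale $S_{n_1}-\sum_{n<n_1}p(\U_n)$ has variance $O(an_1)$, and $an_1\to\infty$. On $\G$, item (a) gives $p(\U_n)/a\to r_*$ in mean, uniformly for $2n_0\le n\le n_1$. This proves \eqref{block}.

Cut the trajectory into blocks, each made of $n_1$ steps followed by the wait for the next firing, if there is one. Each block starts at a fresh state, and there are at most $1+\tau/n_1$ blocks. By Lemma \ref{wait}, the wait and the firing that ends it contribute $O(N)=o(an_1)$ per block to the mean of $S-r_*a\tau$. Hence $|\E S-r_*a\E\tau|=o(a)(n_1+\E\tau)$. Finally $n_1=o(\E\tau)$ by Lemma \ref{survive}.
\end{proof}

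\subsection{Weak leakage: almost martingales}\label{weak}

We begin with the sum \eqref{H}. Let
\[
\Phi(y)=\int_0^y\log\frac{(1-s)(e^{\gamma s}-1)}s\,ds .
\]
The integrand is positive exactly when $(1-s)e^{\gamma s}>1$. So $\Phi$ increases on $[0,\rho]$ and decreases on $[\rho,1]$, and $I=\Phi(\rho)$.

\begin{lemma}\label{laplace}
Uniformly in $1\le k\le N$, $\binom Nkh_k=e^{N\Phi(k/N)+O(\log N)}$. For each $\delta>0$ the terms with $|k/N-\rho|>\delta$ contribute $o(H_N)$ to $H_N$, and \eqref{Hasym} holds.
\end{lemma}

\begin{proof}
Write $h_k=(k-1)!\,(\gamma/N)^{k-1}\prod_{j<k}\chi(j/N)$, where $\chi(s)=(e^{\gamma s}-1)/(\gamma s)$ is smooth and positive on $[0,1]$. Stirling's formula and the trapezoidal rule give the first claim, and hence the second. For $y=k/N$ in a compact subset of $(0,1)$ they give
\[
\binom Nkh_k=\frac{(1+O(1/N))\,e^{N\Phi(y)}}{\sqrt{\gamma y(1-y)(e^{\gamma y}-1)}} .
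\]
At $y=\rho$ the denominator is $\rho\sqrt\gamma$, and $\Phi''(\rho)=-\frac{1-\gamma(1-\rho)}{\rho(1-\rho)}<0$. Laplace's method yields \eqref{Hasym}.
\end{proof}

Put $a_0=\min\{1/(2K_1+2\gamma),\,1/(\gamma r)\}$.

\begin{lemma}\label{sharp}
Uniformly over $a\le a_0$,
\[
(1-o(1))\,e^{cNa}H_N\le\E S\le(1+o(1))\,e^{CNa}H_N .
\]
\end{lemma}

\begin{proof}
For $A\subset\{1,\dots,N\}$ write $v_A=\sum_{i\in A}v(i)$, and let $|v|=\sum_iv(i)$. Take $X_0=\gamma(1-\mu^N)\in[ca,\gamma a]$ and $\lambda=\gamma/(K_1N)$. Then \eqref{profile} holds at time $0$, because $(1-\mu^{j-1})/(1-\mu^N)\ge(j-1)/N$. By \eqref{input}, $X_n\le K_1a=w/\lambda$ for $n\le\zeta$. So Lemma \ref{order} shows that, up to time $\zeta$,
\begin{equation}\label{regular}
\max_iv_n(i)\le K_1,\qquad(v_n)_A\ge cNX_n/a\ge c|v_n|\quad\text{if }|A|\ge\rho N/4 .
\end{equation}
In particular $\phi$ is not saturated, and component $i$ fires with probability $\eps v(i)$.

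Consider functions of the form
\[
f(v)=\sum_Ab_{|A|}F(v_A),\qquad b_0=0,\quad b_1=1,\quad F(0)=1 .
\]
Before $\zeta$, with $k=|A|$, the mean increment of $f$ at $v$ is
\begin{align}\label{drift}
\mathcal Lf(v)=\sum_A\Big\{&b_k\big[(1-\eps v_A)F(\mu v_A)-F(v_A)\big]\notag\\
&+\eps v_{A^c}\big[(b_k+b_{k+1})F(\mu v_A+\gamma k/N)-b_kF(\mu v_A)\big]\Big\}.
\end{align}
Indeed, when $i\notin A$ fires, both $v_A$ and $v_{A\cup\{i\}}$ become $\mu v_A+\gamma k/N$. The empty set contributes $\eps|v|$, which is the firing probability $p$.

\emph{Upper bound.} Take $F(x)=\prod_{j\ge0}(1-\eps\mu^jx)$, so that the first bracket in \eqref{drift} vanishes. Only arguments with $\eps x\le(K_1+\gamma)a\le1/2$ occur. There $0<F\le1$ and $-(\log F)'\le1/(1-\eps x)\le1+Ca$.

Put $\gamma_+=\gamma(1+Ca)$, and let $b_k$ be $h_k$ with $\gamma_+$ in place of $\gamma$. Then $b_k+b_{k+1}=b_ke^{\gamma_+k/N}$ for $k\ge1$, so the second bracket is nonnegative and $\mathcal Lf\ge p$. Optional stopping gives
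\[
\E S_\zeta\le\sum_k\binom Nkb_k\le(1+C'a)^NH_N ,
\]
and we conclude by \eqref{zeta}.

\emph{Lower bound.} Take $F(x)=e^{-x}$. Fix $\rho'\in(\rho,1)$ with $2\delta:=\Phi(\rho')-\Phi(\rho/2)>0$, and put $k_*=\lfloor\rho'N\rfloor$. For a small constant $\kappa>0$ and $k\ge1$ define
\[
b_{k+1}=b_k\big(e^{\gamma k/N}(1+\kappa_k)-1\big),\qquad
\kappa_k=\begin{cases}\kappa a,&\rho N/4\le k\le\rho N/2,\\ e^{-\gamma k/N}-1,&k=k_*,\\0,&\text{otherwise.}\end{cases}
\]
Then $b_k=0$ for $k>k_*$. The ratio $b_k/h_k$ is nondecreasing for $k\le k_*$. For $\rho N/2+1<k\le k_*$ it equals a number $B\ge(1+\kappa a)^{\rho N/4-1}\ge e^{cNa}$. Since $e^{-x}\ge1-x+x^2/3$ on $[0,1]$, formula \eqref{drift} gives
\begin{equation}\label{sum}
\mathcal Lf(v)-p\le\eps\sum_{A\ne\emptyset}b_ke^{-\mu v_A}\big(\kappa_kv_{A^c}-\eps v_A^2/3\big).
\end{equation}

We check that this sum is nonpositive. If $|v|\ge\delta N$, then \eqref{regular} gives $\eps v_A^2\ge c^2\delta a|v|$ for $k\ge\rho N/4$. Every term is then nonpositive, provided $\kappa\le c^2\delta/3$. If $|v|<\delta N$, Lemma \ref{laplace} shows that the positive terms add up to at most $B|v|e^{N\Phi(\rho/2)+O(\log N)}$. The terms with $k=k_*$ add up to at most
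\[
-c\,b_{k_*}e^{-\delta N}\binom{N-1}{k_*}|v|=-B|v|\,e^{N(\Phi(\rho/2)+\delta)+O(\log N)},
\]
and these dominate.

Thus $\mathcal Lf\le p$ before $\zeta$. As $f\ge0$ and $v_n\to0$, optional stopping gives
\[
\E S\ge f(0)\,\P(\zeta=\infty)-f(v_0).
\]
By Lemma \ref{laplace}, $f(0)=(1-o(1))BH_N$. By \eqref{regular}, $(v_0)_A\ge cN$ when $|A|\ge\rho N/4$, so $f(v_0)=o(BH_N)$. Together with \eqref{zeta} this proves the lower bound.
\end{proof}

\section{Extinction Time}\label{SecTau}

We can now describe the extinction time for every leakage.

\begin{theorem}\label{main}
Fix $\gamma>1$, let $w=\gamma(1-\mu)$ and $a=N(1-\mu)$, and start the system from $u^*$. Then
\begin{equation}\label{explaw}
\lim_{N\to\infty}\ \sup_{0<\mu<1}\ \sup_{t\ge0}\big|\P(\tau>t\,\E\tau)-e^{-t}\big|=0 .
\end{equation}
Moreover, there are $a_0,c,C>0$, depending only on $\gamma$, such that the following holds for large $N$.
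\begin{itemize}
\item[(a)] If $a\ge1$, then
\[
e^{-Cm}Q\le\E S\le\E\tau\le e^{Cm}Q,\qquad Q=\frac{a^m}{1-\gamma\mu^m+1/a}.
\]
\item[(b)] If $a$ lies in a fixed compact subset of $(0,\infty)$, then $e^{c'N}\le\E S\le\E\tau\le e^{C'N}$, where $c',C'>0$ depend also on that subset.
\item[(c)] Uniformly over $a\le a_0$,
\[
cN^2(1-\mu)-o(1)\le\log\frac{\E S}{H_N}\le CN^2(1-\mu)+o(1),\qquad\E\tau\sim\frac{\E S}{ra},
\]
where $r$ solves \eqref{rate} with $a_*=0$.
\end{itemize}
\end{theorem}

The exponential law holds as soon as forgetting the initial state is cheaper than dying. Say that two states are \emph{$d$-close} if $N^{-1}\sum_i|u(i)-u'(i)|\le d$ after a relabeling of the components.

\begin{lemma}\label{criterion}
Along a sequence of parameters, let $\alpha>0$, $0<d\le1/2$ and $n_*$ be as follows: two independent copies started from any fresh states are $d$-close at time $n_*$ with probability at least $\alpha$. Put
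\[
t_0=\alpha^{-1}e^{2d/\eps}\big(n_*+d/\eps^2+4\gamma/\eps\big).
\]
If $\P(\tau\le t_1)\to0$ for some $t_1$ with $t_0/t_1\to0$, then $\tau/\E\tau$ converges in law to a mean one exponential.
\end{lemma}

\begin{proof}
\emph{Coupling.} Drive two $d$-close copies, suitably relabeled, by the same $(J_n,\xi_n)$. Let $\sigma$ be the first step at which only one of them fires. At a time $n<\sigma$ their mean distance is at most $d\mu^n$, so $\sigma=n+1$ has conditional probability at most $d\mu^n$. Hence $\sigma=\infty$ with probability at least $e^{-2d/\eps}$, and the mean of $\sigma{\bf1}\{\sigma<\infty\}$ is at most $d/\eps^2$.

From two fresh states make the following trial. Run the copies independently for $n_*$ steps and, if they are then $d$-close, with common variables until $\sigma$. The trial succeeds if $\sigma=\infty$. If it fails, run each copy independently, on its own clock, until its next firing, and start a new trial. If one copy has no next firing, the trials stop.

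Let $D$ be the sum of all the finite durations used. By Lemma \ref{wait} its mean is at most $t_0$. After a success the two firing sequences agree up to a shift of time. So in all cases the two extinction times satisfy
\begin{equation}\label{couple}
\min\{\tau,\tau',|\tau-\tau'|\}\le D .
\end{equation}

\emph{Loss of memory.} Let $\beta=\min\{n:\P(\tau>n)\le1/e\}$. Eventually $\beta>t_1$. Along a subsequence, $\P(\tau>t\beta)\to F(t)$ at the continuity points of a right-continuous nonincreasing function $F$ on $(0,\infty)$. Use \eqref{couple} with the second copy started from $u^*$. Then $\tau'\le D$ has vanishing probability, and $D/\beta\to0$ in probability. So for a continuity point $t$ and $\delta>0$, uniformly over fresh $u$,
\[
|\P_u(\tau>t\beta)-F(t)|\le\P_u(\tau\le\delta\beta)+o(1),\qquad\P_u(\tau>t\beta)\le F(t)+o(1).
\]
This remains true if $t\beta$ is changed by $o(\beta)$.

Apply the strong Markov property at the first firing after time $s\beta$. This firing exists exactly when $\tau>s\beta$, and by Lemma \ref{wait} the wait for it is $o(\beta)$ in probability. When $s$, $t$ and $s+t$ are continuity points, we get
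\[
|F(s+t)-F(s)F(t)|\le F(s)-F(s+3\delta).
\]
Letting $\delta\to0$ and using right-continuity gives $F(s+t)=F(s)F(t)$ for all $s,t>0$. Since $F(1)\le1/e\le F(1-)$, we have $F(t)=e^{-t}$.

\emph{Convergence of the mean.} Let $\bar\tau<\infty$ be the supremum of $\E_u\tau$ over fresh $u$. By Lemma \ref{wait},
\[
\E_u(\tau-n)^+\le2\gamma/\eps+\bar\tau\,\P_u(\tau>n).
\]
For $n=2\beta$ the last probability is eventually at most $1/2$ for all fresh $u$, so $\bar\tau\le5\beta$. For $n=k\beta$ and $u=u^*$ we then get $\E(\tau/\beta-k)^+\le5e^{-k}+o(1)$. Hence $\E\tau\sim\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{wait}, $\E S\le\E\tau\le(2\gamma/\eps)(1+\E S)$. So (a) follows from Lemmas \ref{upper} and \ref{strong}, and (b) from Lemmas \ref{upper} and \ref{survive}. Item (c) follows from Lemma \ref{sharp} and from Lemma \ref{relax}(b), applied along subsequences on which $a$ converges.

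To prove \eqref{explaw} it is enough to treat sequences with $a\to\infty$ or $a\to a_*<\infty$.

Suppose $a\to\infty$, and let $n_*=\lceil\log(4\gamma)/\eps\rceil=o(N)$. Start from a fresh state and let $k\le n_*$. After $k-1$ consecutive firings, at least $N-k\ge N/2$ potentials are at least $\gamma(1-\mu^k)$. So the first $n_*$ steps are all firings with probability at least $2^{-n_*}e^{-2/\eps}$. In that case all but $n_*$ potentials lie in $[\gamma-1/4,\gamma]$, and two such states are $1/2$-close. Thus Lemma \ref{criterion} applies with $d=1/2$ and $t_0\le e^{Cm}$. Indeed, for $t_1=\sqrt a\,e^{Cm}$, Lemma \ref{strong} and $Q\ge a^m/2$ give $\P(\tau\le t_1)\to0$.

Suppose $a\to a_*<\infty$, and fix a small $\delta>0$. By Lemmas \ref{survive} and \ref{relax}(a), from any fresh state $\mathcal W(\hat\nu_{2n_0},\nu_*)\le\delta$ with probability at least $c_1/2$. The distance $\mathcal W$ between two empirical laws is attained by a relabeling. So we may take $n_*=2n_0$, $\alpha=c_1^2/4$ and $d=2\delta a\le1/2$, which gives $t_0\le CN^2e^{4\delta N}/\eps$. If $4\delta<c_1$, Lemma \ref{survive} shows that Lemma \ref{criterion} applies with $t_1=e^{c_1N}/\eps$.
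\end{proof}

\begin{corollary}
In the setting of Theorem \ref{main}, as $N\to\infty$:
\begin{itemize}
\item[(a)] For fixed $\mu$, $\E\tau$ is of order $N^m$. If $\mu\to1$ and $N(1-\mu)\to\infty$, then
\[
\log\E\tau\sim\frac{\log\gamma}{1-\mu}\,\log\big(N(1-\mu)\big).
\]
\item[(b)] If $N(1-\mu)\to0$, then $N^{-1}\log\E S\to I$. In this range the formula
\[
\E\tau\sim\frac1{r(1-\mu)}\sqrt{\frac{2\pi(1-\rho)}{N\gamma\rho\,(1-\gamma(1-\rho))}}\;e^{NI}
\]
holds if and only if $N^2(1-\mu)\to0$.
\item[(c)] $\sup_\mu\E S\ge e^{cN}H_N$. If $\mu_N$ achieves at least half of this supremum, then $N(1-\mu_N)$ stays bounded away from $0$ and $\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Items (a) and (b) follow from items (a) and (c) of the theorem and from \eqref{Hasym}. The inequality in (c) is obtained at $a=a_0$. On the other hand $\E S=e^{o(N)}H_N$ if $a\to0$, and $\log\E S=O(Na^{-1}\log a)=o(N)$ if $a\to\infty$.
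\end{proof}

\begin{remark}
Our $m$ equals the exponent $\lceil\log(1/\gamma)/\log\mu\rceil$ of \cite{BA}, except when $\gamma\mu^k=1$ for some integer $k$. At those points the exponent is $k+1$. The denominator of $Q$ describes the passage from one power of $N$ to the next.
\end{remark}

\section{Continuous time: an exact solution}\label{SecCont}

Letting $\mu\to1$ at fixed $N$, in the variables $v=\U/a$ and $t=\eps n$, leads formally to the linear network of \cite{RT}. We treat this network directly, with a general leak kernel as in \cite{GL,HL}.

Let $g$ be a probability density on $(0,\infty)$ with distribution function $G$. Let $v_1,\dots,v_N\ge0$ be initial stimuli. Denote the firing times of the network by $T_1<T_2<\dots$, and put $T_0=0$. At time $t$, component $i$ fires with intensity
\begin{equation}\label{intensity}
v_i\,g(t)\,{\bf1}\{i\text{ has not yet fired}\}+\frac\gamma N\sum_{l:\;L_i(t)<T_l<t}g(t-T_l),
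\end{equation}
where $L_i(t)$ is its last firing time before $t$, or $0$ if there is none. For $g(t)=e^{-t}$ this is the Markovian model with initial potentials $v_i$. As before, $S$ is the number of firings and $\tau=T_S$. In this section $\P$ and $\E$ refer to this network, and constants may depend on $g$.

The function
\[
\Psi(s)=\int_0^\infty\exp\Big(-\gamma\int_0^zG(y/s)\,dy\Big)\,dz
\]
increases strictly and continuously from $1/\gamma$ to $\infty$. For $\gamma>1$ let $r_g$ solve $\Psi(r_g)=1$. For $g(t)=e^{-t}$ we have $r_g=r$.

\begin{theorem}\label{cont}
\begin{itemize}
\item[(a)] For all $N$, $\gamma>0$, $g$ and $v$, the number $S$ has the law of the hitting time of $N$ by the Markov chain
\[
M_{n+1}=1+\mathrm{Bin}(M_n,e^{-\gamma/N}),
\]
where $M_0$ is a sum of independent Bernoulli variables of means $e^{-v_i}$. In particular this law does not depend on $g$. Its mean is
\[
\E S=\sum_{\emptyset\ne A\subset\{1,\dots,N\}}h_{|A|}\Big(1-e^{-\sum_{i\in A}v_i}\Big).
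\]
\item[(b)] Fix $\gamma>1$ and $g$ with $\int t^2g(t)\,dt<\infty$. If $\sum_i\min\{v_i,1\}\to\infty$ as $N\to\infty$, then $\tau/\E\tau$ converges in law to a mean one exponential, and
\[
\E\tau\sim\frac{H_N}{Nr_g}\sim\frac1{r_g}\sqrt{\frac{2\pi(1-\rho)}{N\gamma\rho\,(1-\gamma(1-\rho))}}\;e^{NI}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Call a \emph{life} the period of a component from time $0$, or from one of its firings, until its next firing. Number the initial lives $j=1-N,\dots,0$, and give number $j\ge1$ to the life started by the $j$-th firing of the network. Let $s_j=v_{1-j}$ for $j\le0$ and $s_j=0$ for $j\ge1$. Give life $j$ an independent mean one exponential threshold $E_j$, and end it when its integrated intensity reaches $E_j$. This realizes \eqref{intensity}.

For $j\le n$ and $t\ge T_n$ put
\[
\Lambda_j^n(t)=s_jG(t)+\frac\gamma N\sum_{l=j^++1}^nG(t-T_l),\qquad A_n(t)=\#\{j\le n:E_j>\Lambda_j^n(t)\},
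\]
where $j^+=\max\{j,0\}$. Until $T_{n+1}$, $\Lambda^n_j$ is the integrated intensity of life $j$ if that life is in progress. Lives that have ended keep $\Lambda_j^n\ge E_j$. Therefore
\begin{equation}\label{next}
A_n(T_n)=N,\qquad T_{n+1}=\inf\{t\ge T_n:A_n(t)<N\}.
\end{equation}

\emph{Proof of (a).} The limit $y_j^n:=\Lambda_j^n(\infty)=s_j+\gamma(n-j^+)/N$ does not depend on the firing times. Define $M_n=\#\{j\le n:E_j>y_j^n\}$ for all $n\ge0$. By \eqref{next}, almost surely $S=\min\{n:M_n=N\}$. By the lack of memory of the thresholds, $M$ is the chain in the statement.

With $q=e^{-\gamma/N}$ we have
\[
\E\Big[\binom{M_{n+1}}k\,\Big|\,M_n\Big]=q^k\binom{M_n}k+q^{k-1}\binom{M_n}{k-1},\qquad q^k(h_k+h_{k+1})=h_k .
\]
So for $f(M)=\sum_{k\ge1}\binom Mkh_k$, the process $f(M_n)-n$ is a martingale up to $S$. Since $f(N)=H_N$,
\begin{equation}\label{stop}
\E\min\{S,n\}=H_N\,\P(S\le n)+\E(f(M_n);S>n)-\E f(M_0).
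\end{equation}
The right side is at most $H_N$. Letting $n\to\infty$ gives $\E S=H_N-\E f(M_0)$, which is the stated formula. The bound $\E S\le H_N$ holds from every starting value of $M$, so the Markov property also gives
\begin{equation}\label{tail}
\P(S>n)\le2e^{-cn/H_N}.
\end{equation}

\emph{The law of $S$.} Assume from now on the hypotheses of (b). Since $\binom{N-j}k\le(1-k/N)^j\binom Nk$, Lemma \ref{laplace} gives $f(N-j)=o(H_N)$ whenever $j\to\infty$. The assumption on $v$ makes $N-M_0\to\infty$ in probability, so $\E S\sim H_N$.

For $t>0$ and $n=\lfloor tH_N\rfloor$, $M_n$ is a sum of independent indicators with mean $N/\gamma+O(1)$. So the last two terms of \eqref{stop} are $o(H_N)$. With $F_N(t)=\P(S>tH_N)$ we obtain
\[
F_N(t)+\int_0^tF_N(s)\,ds\to1 .
\]
Every subsequential limit of $F_N$ therefore equals $e^{-t}$. It remains to prove
\begin{equation}\label{lln}
\E\big|\tau-S/(Nr_g)\big|=o(H_N/N).
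\end{equation}

\emph{Good indices.} Fix $0<r_-<r_g<r_+$, on which constants may now depend. Put
\[
\delta_\pm=\frac1{Nr_\pm},\qquad\lambda_k^\pm=\frac\gamma N\sum_{i=1}^kG(i\delta_\pm).
\]
Call $n$ \emph{good} if
\[
\#\{j\le n:E_j>\lambda^-_{n-j^+}\}<N\le\#\{1\le j\le n:E_j>\lambda^+_{n-j}\},
\]
and \emph{bad} otherwise. Both counts are sums of independent indicators. By Riemann sums their means are $N(\Psi(r_-)+o(1))$ and $N(\Psi(r_+)+o(1))$, uniformly for $n\ge N^2$. Since $\Psi(r_-)<1<\Psi(r_+)$, Chernoff's bound shows that such an $n$ is bad with probability at most $e^{-cN}$.

\emph{Two barriers.} Let $n<S$, $D_n=\max_{0\le l\le n}(T_l-l\delta_-)$ and $t=D_n+(n+1)\delta_-$. Then $t-T_l\ge(n+1-l)\delta_-$ for all $l\le n$, so $\Lambda_j^n(t)\ge\lambda^-_{n-j^+}$. If $n$ is good, \eqref{next} gives $T_{n+1}\le t$, that is, $D_{n+1}=D_n$. In any case $D_{n+1}\le D_n+T_{n+1}-T_n$.

Similarly let $D'_n=\min_{0\le l\le n}(T_l-l\delta_+)$ and $t=D'_n+(n+1)\delta_+$. Either $t\le T_n$, or $\Lambda_j^n(t)\le\lambda^+_{n-j}$ for all $1\le j\le n$. If $n$ is good, both cases give $T_{n+1}\ge t$, that is, $D'_{n+1}=D'_n$. In any case $D'_{n+1}\ge D'_n-\delta_+$.

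Let $\Delta_n=T_{n+1}-T_n$ for $n<S$ and $\Delta_n=0$ otherwise. We have shown that
\begin{equation}\label{barrier}
\delta_+\big(S-\#\{n<S:n\text{ bad}\}\big)\le\tau\le\delta_-S+\sum_{n\text{ bad}}\Delta_n .
\end{equation}

\emph{The errors.} If $\Delta_n>t$, then $G(t)y_j^n<E_j\le y_j^n$ for some $j\le n$. For $G(t)\ge1/2$ this has probability at most
\[
(1-G(t))\sum_{j\le n}y_j^ne^{-y_j^n/2}\le CN(1-G(t)).
\]
Hence $\E\Delta_n^2\le CN$. By the Cauchy--Schwarz inequality and \eqref{tail}, both error terms in \eqref{barrier} have mean at most
\[
C\sqrt N\sum_{n\ge0}\P(n\text{ bad})^{1/4}\,\P(S>n)^{1/4}\le C\sqrt N\big(N^2+e^{-cN}H_N\big)=o(H_N/N).
\]
Letting $r_\pm\to r_g$ after $N\to\infty$ proves \eqref{lln}, and with it the theorem.
\end{proof}

\begin{remark}
Suppose the intensity $x$ in \eqref{intensity} is replaced by $\varphi(x)$, with $0\le\varphi(x)\le x$. Before the $(n+1)$-th firing the integrated intensity of life $j$ is then at most $y_j^n$, so this firing still requires $M_n<N$. Hence $S$ is stochastically smaller than in the linear case, and $\E S\le H_N$. For the network of \cite{LM} with rate $\min\{ku,\lambda_*\}$, weight $h/N$ and leak $\alpha$, this is an explicit upper bound on the mean number of firings, with $\gamma=kh/\alpha$.
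\end{remark}

\end{document}
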